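# Narrow ReLU Students Do Not Average: The Exact Optimal Compression of an Orthonormal Teacher Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that is narrower than its target has to decide what to do with the neurons it cannot reproduce. Şimşek et al. asked whether the neurons of an optimal narrow student copy teacher neurons or average groups of them. For ReLU, their experiments suggested that one neuron averages while the others copy. In this paper we determine the global optimum for the unit-orthonormal ReLU teacher with Gaussian inputs, for every student width $n\ge100$ and every teacher width $k>n$. The optimum is unique up to permutations and contains no averaging neuron. Each of its neurons is a rescaled and slightly tilted copy of a different teacher neuron. The student's output weights may have either sign, and the theorem also holds for leaky ReLU. We derive an expansion of the optimal error, show that copy-average students lose a constant factor, and prove that the width condition cannot be lowered to $n\ge26$.

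## I. Introduction

Large neural networks are often replaced by smaller ones through pruning or distillation [1]. Approximation theory gives rates at which the resulting error decreases with width [2], but it says little about what the best small network looks like. Finding that network is a nonconvex problem. Its minimum is positive, so a candidate cannot be certified by checking that it fits the target.

The standard model for such questions is a two-layer ReLU teacher with $k$ orthonormal neurons, unit output weights and Gaussian inputs. Safran and Shamir [3] proved that its loss has spurious local minima. Arjevani and Field [4] described families of these minima through their permutation symmetry, and Huang et al. [5] described local minima through summary statistics. Li et al. [6] studied the landscape for two neurons. They also showed that a simplified correlation loss is minimized when all student neurons point along the average teacher direction. For the squared loss, a student of width $n\ge k$ has an obvious global optimum, namely the teacher itself.

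Şimşek et al. [7] posed the problem for $n<k$ and solved it for $n=1$. For the erf activation they proved that concatenations of one-neuron solutions are critical points. In the best of these, $n-1$ neurons copy teacher neurons and the last one averages the rest. When $n/k$ is large, they also observed "perturbed copy" solutions. For ReLU they found that gradient flow ends near the copy-average configuration, for example at $(n,k)=(4,8)$, and they suggested that the optimal student has a universal structure. However, as far as we know, the ReLU optimum has not been determined for any $2\le n<k$.

In this paper we determine it for all $100\le n<k$. The optimum is a perturbed copy however small $n/k$ is, so copy-average does not describe optimal ReLU students at these widths. The proof reduces the whole network to its one-neuron subnetworks. An eigenvalue count first excludes negative output weights. We then replace the interaction between neurons by a tangent line, a device from energy minimization on spheres [8], [9]. What remains is a one-neuron problem that can be solved globally.

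Section II reviews the model, and Section III proves the main theorem. Section IV gives two applications. Section V shows that some condition on the width is needed, and Section VI concludes.

## II. A Brief Review of the Teacher-Student Model

The activation $\max(t,st)$ with $0\le s<1$ is a positive multiple of
$$\sigma(t)=|t|+\lambda t,\qquad \lambda=\frac{1+s}{1-s}\ge1 .$$
We work with $\sigma$. For ReLU, take $\lambda=1$ and divide all losses by 4.

Let $x\sim N(0,I_d)$ and $n<k\le d$. The teacher, the student and the loss are
$$f^*(x)=\sum_{j=1}^k\sigma(x_j),\qquad f(x)=\sum_{i=1}^n a_i\sigma(u_i\cdot x),\qquad L(f)=\mathbb E(f-f^*)^2 .$$
Here $a_i\in\mathbb R$, and by homogeneity we may take $|u_i|=1$. Let $L^*(n,k)$ be the infimum of $L$. We write $b=k-n$, $A=\{1,\dots,n\}$ and $B=\{n+1,\dots,k\}$. The indicator vectors of these sets are $\mathbf 1_A$ and $\mathbf 1_B$, and $\mathbf 1=\mathbf 1_A+\mathbf 1_B$.

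For unit vectors, the arc-cosine formula [10] gives $\mathbb E\,\sigma(u\cdot x)\sigma(v\cdot x)=\Phi(u\cdot v)$, where
$$\Phi(t)=\frac2\pi+\lambda^2t+K(t),\qquad K(t)=\frac2\pi\left(\sqrt{1-t^2}+t\arcsin t-1\right).$$
Therefore
$$L(f)=\sum_{i,i'}a_ia_{i'}\Phi(u_i\cdot u_{i'})-2\sum_i a_i\sum_{j\le k}\Phi(u_{ij})+\mathbb E(f^*)^2. \tag{1}$$

Since $K''(t)=\frac2\pi(1-t^2)^{-1/2}$, we have $K(t)=\sum_{h\ge1}c_ht^{2h}$ with $c_h>0$ and $c_1=1/\pi$. Put
$$\kappa(t)=K(t)-\frac{t^2}{\pi},\qquad c=1-\frac2\pi,\qquad \eta=\frac{\pi c}{2}=\frac\pi2-1 .$$
The series of $\kappa$ is even, has nonnegative coefficients and starts at $t^4$. Moreover,
$$\kappa'(t)=\tfrac2\pi(\arcsin t-t),\qquad K(1)=\kappa'(1)=c=0.36338\ldots,\qquad \kappa(1)=0.04507\ldots$$
The decimal bounds below are evaluations of these elementary functions at the stated points.

## III. Relationship Between the Optimal Student and Its Teacher

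We will show that the optimal incoming vectors have the form
$$v_l=\alpha e_l-p(\mathbf 1_A-e_l)+q\mathbf 1_B\quad(l\in A),\qquad \alpha^2+(n-1)p^2+bq^2=1. \tag{2}$$
The optimal loss is expressed through
$$E(r)=\frac{c\,(k-r)(k+\eta)}{r+\eta}.$$

**Theorem 1.** *Let $100\le n<k\le d$ and $\lambda\ge1$. There are $a,p,q>0$ and $\alpha>0.99$ such that*
$$f^\circ(x)=a\sum_{l\in A}\sigma(v_l\cdot x)$$
*is a global minimizer of $L$. It is the only one, up to reordering its neurons and permuting the $k$ teacher coordinates. Moreover,*
$$a=\frac kn\bigl(1+O(\tfrac1n)\bigr),\qquad p=\Bigl(\frac1n-\frac1k\Bigr)\bigl(1+O(\tfrac1n)\bigr),\qquad q=\frac1k\bigl(1+O(\tfrac1n)\bigr), \tag{3}$$
$$L^*(n,k)=E(n)+\bigl(1+O(n^{-1/2})\bigr)\left(\frac{b^2}{\pi n^2}+\frac{cb}{n}\right). \tag{4}$$
*The implied constants are absolute.*

The exact parameters are given by the two scalar equations (12) below, together with (11). By (3), $v_l\approx e_l-\mathbf 1_A/n+\mathbf 1/k$. In other words, the student keeps $n$ teacher neurons and shifts them together until their mean is that of all $k$.

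### A. Excluding Negative Output Weights

For any student, write $T=\sum_ia_i$ and $m=\sum_ia_iu_i$.

**Lemma 1.** *Let $1\le r\le k$. A student with at most $r$ positive output weights has $L\ge E(r)$.*

*Proof.* Let $M_h=\sum_ia_iu_i^{\otimes h}(u_i^{\otimes h})^\top$. The corresponding teacher matrix $\Pi_h$ is an orthogonal projection of rank $k$. Expanding (1) gives
$$L=\tfrac2\pi(T-k)^2+\lambda^2|m-\mathbf 1|^2+\sum_hc_h\|M_h-\Pi_h\|_F^2 .$$
The matrix $M_h$ has trace $T$ and at most $r$ positive eigenvalues. Hence its $r$ largest eigenvalues sum to at least $T$, and the others are nonpositive.

By the Hoffman–Wielandt inequality [11], the Frobenius distance between two symmetric matrices is at least the Euclidean distance between their sorted spectra. Thus
$$\|M_h-\Pi_h\|_F^2\ge (T-r)_+^2/r+k-r.$$
Since $\sum_hc_h=c$, minimizing over $T$ gives $L\ge c(k-r)+c(k-r)^2/(r+\eta)=E(r)$. ∎

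Consider now a student with common output weight $a$ and common inner product $\rho$ between distinct neurons. For such a student, (1) reads
$$L=F(a)+\lambda^2|m-\mathbf 1|^2+n(n-1)a^2K(\rho)+2a\sum_i\Bigl(\kappa(1)-\sum_j\kappa(u_{ij})\Bigr), \tag{5}$$
provided that its neurons lie in the teacher span. Here $F(a)=\frac2\pi(na-k)^2+c(na^2-2na+k)$. The minimum of $F$ is $E(n)$, attained at
$$a_*=\frac{k+\eta}{n+\eta}=1+\xi,\qquad \xi=\frac b{n+\eta}.$$

**Lemma 2.** *For $2\le n<k$, some student with positive output weights has*
$$L\le E(n)+\frac n{n-1}\left[\Bigl(\frac1\pi+\frac{\kappa(1)}{(n-1)^2}\Bigr)\xi^2+c\,\xi\right]. \tag{6}$$
*For $n\ge10$, the right side is less than $E(n-1)$.*

*Proof.* Define $\rho_*$ by $1+(n-1)\rho_*=k/(na_*^2)$. Since $a_*\le k/n\le a_*^2$, we have
$$0\le-\rho_*\le\frac{\xi}{a_*(n-1)}.$$
Give output weight $a_*$ to each of the vectors
$$w_l=\sqrt{1-\rho_*}\,\Bigl(e_l-\frac{\mathbf 1_A}n\Bigr)+\frac{\mathbf 1}{na_*},\qquad l\in A.$$
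These are unit vectors with pairwise inner product $\rho_*$, and $m=\mathbf 1$. The bound $K(t)\le t^2/\pi+\kappa(1)t^4$ turns the third term of (5) into the $\xi^2$ term of (6).

Since $\kappa\ge0$ and $\kappa'\le c$, the last term of (5) is at most $2ca_*\sum_l(1-w_{ll})=ca_*\sum_l|w_l-e_l|^2$. Using $b/n=\xi(1+\eta/n)$, we get
$$a_*\sum_l|w_l-e_l|^2=a_*(n-1)\bigl(\sqrt{1-\rho_*}-1\bigr)^2+\frac{\xi^2+b/n}{a_*}\le\frac{\xi}{4(n-1)}+\xi\Bigl(1+\frac\eta n\Bigr)\le\frac{n\xi}{n-1}.$$
This proves (6).

For $n\ge10$, the coefficient of $\xi^2$ in (6) is below $0.355<c$. The excess over $E(n)$ is then at most $c(\xi^2+2\xi)<ca_*^2$, whereas
$$E(n-1)-E(n)=\frac{c(k+\eta)^2}{(n+\eta)(n-1+\eta)}>ca_*^2 .\qquad∎$$

By Lemmas 1 and 2, every student with some $a_i\le0$ is strictly worse than one with all $a_i>0$. It remains to minimize over students with positive weights.

### B. A One-Neuron Problem

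For the rest of this section, $n\ge100$. We first record a property of $\omega(r)=\kappa(\sqrt{1-r^2})$. With $r=\sin\theta$,
$$-\omega'(r)=\kappa'(\cos\theta)\tan\theta,\qquad -\omega''(r)=\frac2\pi\cdot\frac{\pi/2-\theta-\sin\theta\cos\theta-\cos^3\theta}{\cos^3\theta}.$$
The last numerator has derivative $\cos^2\theta\,(3\sin\theta-2)$, and it exceeds $0.133$ at $\sin\theta=7/25$. Hence
$$\omega'(0)=0,\qquad \omega''\le-0.08\quad\text{on }[0,7/25]. \tag{7}$$

Take any $(p,q)$ in the rectangle
$$\mathcal R=[0,\,1/(n-1)]\times[0,\,1.03/k].$$
Put $z=\sqrt{(n-1)p^2+bq^2}$ and $\alpha=\sqrt{1-z^2}$, and define $v_l$ by (2). Since $b/k^2\le1/(4n)$,
$$z^2\le\frac1{n-1}+\frac{1.03^2}{4n}\le0.113^2,\qquad\text{so }\alpha>0.993.$$
Define
$$\Lambda=\frac{\kappa'(\alpha)+\kappa'(p)}{\alpha+p},\qquad g_A=\kappa'(p)-\Lambda p,\qquad g_B=\Lambda q-\kappa'(q),\qquad g=g_A\mathbf 1_A+g_B\mathbf 1_B .$$
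These are chosen so that
$$\kappa'(v_{lj})+g_j=\Lambda v_{lj}\qquad(l\in A,\ j\le d). \tag{8}$$

Because $\kappa'(t)/t$ increases on $(0,1]$, we have $1/4\le\Lambda\le\kappa'(\alpha)/\alpha\le c$. Also $\kappa'(t)\le ct^3$ on $[0,1]$. It follows that $-\Lambda p\le g_A\le0\le g_B\le\Lambda q$, with $g_A<0$ when $p>0$. By (7), $\Lambda z\le-\omega'(z)\le-\omega'(0.113)<0.0337$. Therefore
$$\max_j|g_j|\le0.0038,\qquad |g|\le\sqrt{\tfrac n{n-1}}\,\Lambda z\le0.034 . \tag{9}$$

The one-neuron problem is to maximize
$$U(u)=\sum_{j\le k}K(u_j)+g\cdot u$$
over unit vectors $u$. Let $U^\circ=U(v_l)$, which does not depend on $l$.

**Lemma 3.** *Let $(p,q)\in\mathcal R$, let $u$ be a unit vector, and let $l\in A$.*

1. *If $u_l\ge4/5$, then $U(u)\le U^\circ$, with equality only for $u=v_l$. In particular, $U^\circ\ge U(e_l)=c+g_A$.*
2. *If $u_l\le-4/5$, then $U(u)\le U^\circ+2|g_A|$.*
3. *If $|u_j|<4/5$ for all $j\le k$, then $U(u)<U^\circ$.*

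*Proof.* (1) Let $V(u)=\sum_{j\le d}\kappa(u_j)+g\cdot u$. Then $U\le1/\pi+V$, with equality at $v_l$. So it suffices to prove the claim for $V$.

On the cap $u_l\ge24/25$, use the coordinates $y=(u_j)_{j\ne l}$, which range over $|y|\le7/25$. In these coordinates,
$$V=\omega(|y|)+\sum_{j\ne l}\bigl(\kappa(y_j)+g_jy_j\bigr)+g_A\sqrt{1-|y|^2}.$$
The Hessian of the first term has eigenvalues $\omega''(|y|)$ and $\omega'(|y|)/|y|$, both at most $-0.08$ by (7). The Hessians of the other two terms are at most $\frac2\pi\cdot\frac1{24}I\preceq0.027I$ and $|g_A|(25/24)^3I\preceq0.005I$. Thus $V$ is strictly concave in $y$. By (8), $v_l$ is stationary on the sphere, so it is the unique maximizer on this cap. In particular, $V(v_l)\ge V(e_l)$.

Now let $u_l=\cos\theta\in[4/5,24/25]$. Since $\sum_{j\ne l}\kappa(u_j)\le\kappa(\sin\theta)$ and $|u-e_l|\le\theta$,
$$V(u)-V(e_l)\le0.034\,\theta-D(\theta),\qquad D(\theta)=\kappa(1)-\kappa(\cos\theta)-\kappa(\sin\theta).$$
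On $[0,\pi/4]$ we have
$$D'=\tfrac2\pi\bigl[(\tfrac\pi2-\theta)\sin\theta-\theta\cos\theta\bigr]\ge0,\qquad D'''=-D'-\tfrac4\pi(\cos\theta-\sin\theta)\le0.$$
The first inequality holds because $t/\sin t$ increases. Hence $D(\theta)/\theta=\int_0^1D'(t\theta)\,dt$ is concave. It exceeds $0.035$ at $\cos\theta=24/25$ and $0.042$ at $\cos\theta=4/5$. So $V(u)<V(e_l)$ on the whole interval.

(2) Reverse the sign of coordinate $l$. This changes $U$ by at most $2|g_A|$, and part 1 applies.

(3) We claim that, for $|t|\le4/5$ and $|y|\le0.0038$,
$$\kappa(t)+yt\le0.028\,t^2+10y^2 .$$
Since $\kappa(t)/t^4$ increases with $|t|$, evaluating at $4/5$ gives $\kappa(t)\le0.034t^4$. For $|t|\le1/4$, the claim follows from $yt\le0.025t^2+10y^2$. For $1/4\le|t|\le4/5$, the function $0.034t^2+0.0038/|t|$ is convex in $|t|$ and is below $0.028$ at both endpoints, so the claim holds there too.

Summing over $j\le k$ and using (9) and part 1,
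$$U(u)-\tfrac1\pi\le0.028+10\cdot0.034^2<0.04<\kappa(1)+g_A\le U^\circ-\tfrac1\pi .\qquad∎$$

### C. Choosing the Parameters

Distinct vectors $v_l$ have inner product $\rho=z^2-2\alpha p-p^2$. This lies in $[-2p,z^2]$, so $|\rho|\le0.021$. Split $\Phi$ into its tangent line at $\rho$ and a remainder:
$$\Phi(t)=P+Qt+R(t),\qquad P=\tfrac2\pi\sqrt{1-\rho^2},\qquad Q=\lambda^2+\tfrac2\pi\arcsin\rho .$$
Put $C=R(1)=1-\frac2\pi\bigl(\sqrt{1-\rho^2}+\arcsin\rho\bigr)$. From $\Phi''\ge2/\pi$ and the bound on $\rho$,
$$R(t)\ge(t-\rho)^2/\pi,\qquad Q\ge0.986\lambda^2,\qquad |C-c|\le0.014. \tag{10}$$
Define the output weight by
$$a=\frac{2k/\pi+U^\circ}{nP+C}. \tag{11}$$
Since $U^\circ\ge c-0.0038$ and $k\ge n+1$, we have $a\ge1$ and $na\ge0.994k$.

**Lemma 4.** *There is $(p,q)\in\mathcal R$ with $p,q>0$ such that $Qa\sum_lv_l=\lambda^2\mathbf 1-g$.*

*Proof.* The required identity consists of the two equations
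$$G_A:=\lambda^2-g_A-Qa\bigl(\alpha-(n-1)p\bigr)=0,\qquad G_B:=\lambda^2-g_B-Qanq=0. \tag{12}$$
Both functions are continuous on $\mathcal R$. Their signs on the four sides are as follows.

- At $q=0$, we have $G_B=\lambda^2>0$.
- At $q=1.03/k$, we have $G_B\le\lambda^2(1-0.986\cdot0.994\cdot1.03)<0$.
- At $p=1/(n-1)$, we have $G_A\ge\lambda^2>0$.
- At $p=0$, we have $g_A=0$ and $\rho\ge0$. Hence $U^\circ\ge c$, $Q\ge\lambda^2$ and $C\le c$, which give $a\ge a_*\ge1+b/k$. Also $\alpha\ge1-1.07b/k^2$. Thus $a\alpha>1$ and $G_A<0$.

By the Poincaré–Miranda theorem [12], two continuous functions on a rectangle have a common zero if one takes opposite signs on the vertical sides and the other on the horizontal sides. The signs above are strict, so the zero is interior. ∎

Fix such a pair, and let $f^\circ$ be the corresponding student.

### D. From One Neuron to the Whole Network

Let $S$ be a diagonal sign matrix that reverses $N$ coordinates, all of them in $A$. Put $m_S=(\lambda^2\mathbf 1-Sg)/Q$. Substituting $\Phi(t)=P+Qt+R(t)$ into the first sum of (1) gives
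$$L(f)-\mathbb E(f^*)^2=PT^2-\frac{4k}\pi T+Q|m|^2-2Q\,m\cdot m_S+\sum_i\bigl[Ca_i^2-2a_iU(Su_i)\bigr]+\sum_{i\ne i'}a_ia_{i'}R(u_i\cdot u_{i'}).$$
We complete the squares using (11), and subtract the same expression for $f^\circ$ with $S=I$. By Lemma 4, $f^\circ$ has $m=m_I$. Also $Q|m_I|^2-Q|m_S|^2=4\lambda^2|g_A|N/Q$. The result is the identity
$$\begin{aligned}L(f)-L(f^\circ)={}&P(T-na)^2+Q|m-m_S|^2+\frac{4\lambda^2|g_A|N}{Q}+\sum_{i\ne i'}a_ia_{i'}R(u_i\cdot u_{i'})\\&+\sum_i\Bigl[C(a_i-a)^2+2a_i\bigl(U^\circ-U(Su_i)\bigr)\Bigr].\end{aligned} \tag{13}$$

Let $f$ have positive output weights. Then every term in the first line of (13) is nonnegative. We choose $S$ to control the second line.

Say that neuron $i$ is *attached* to $j\le k$ if $|u_{ij}|\ge4/5$. A neuron is attached to at most one index. After permuting the teacher coordinates, we may therefore assume that all such indices lie in $A$.

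For each $l$ with an attached neuron, choose one of largest output weight as its *leader*, and let $S_{ll}$ be the sign of the leader's $l$-th coordinate. Set the other diagonal entries of $S$ to 1. Call neuron $i$ *reversed* if $(Su_i)_l\le-4/5$ for some $l\in A$.

If $i$ is not reversed, its bracket in (13) is nonnegative by parts 1 and 3 of Lemma 3.

If $i$ is reversed and $i'$ is the leader of its index, then $a_{i'}\ge a_i$ and
$$u_i\cdot u_{i'}\le-\tfrac{16}{25}+\tfrac9{25}=-0.28.$$
By (10), $R(u_i\cdot u_{i'})\ge0.021$. Add the interaction terms $(i,i')$ and $(i',i)$ to the bracket of $i$. By part 2 of Lemma 3, their total is at least
$$0.34(a_i-a)^2+0.042a_i^2-0.0152a_i.$$
This is positive. For $a_i\ge1/2$, the second term exceeds $0.0152a_i$. For $a_i<1/2$, the first term does, because $a\ge1$. Leaders are never reversed, so no interaction term is used twice.

Hence $L(f)\ge L(f^\circ)$. Equality requires that no neuron be reversed, that $N=0$, and that every $a_i=a$. By Lemma 3, it also requires each $u_i$ to be one of the $v_l$. The $u_i$ must then be distinct, because $R(1)>0$. Together with Section III-A, this proves optimality and uniqueness. It also shows that (12) has only one solution in $\mathcal R$.

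### E. Expansions of the Parameters and the Loss

On $\mathcal R$, the quantities $p$, $q$, $z^2$ and $|\rho|$ are $O(1/n)$. We also have $c-cp\le U^\circ\le c+g\cdot v_l\le c+cz^2$. Thus (11) gives $a=a_*(1+O(n^{-2}))$, and $G_B=0$ gives $q=(1+O(1/n))/k$.

Consequently, $z^2$ and $|\rho|$ are $O(p+b/k^2)$. The equation $G_A=0$ now yields
$$(n-1)p=\alpha-\frac{\lambda^2-g_A}{Qa}=\frac b{k+\eta}+O\Bigl(\frac1{n^2}+p+\frac b{k^2}\Bigr).$$
Since $b/k\ge1/(n+1)$, this proves (3). It follows that both $z^2$ and $-\rho$ equal $\frac b{nk}(1+O(1/n))$.

Finally, apply (5) to $f^\circ$, using $F(a)\ge E(n)$, $K(\rho)\ge\rho^2/\pi$ and
$$\kappa(1)-\sum_j\kappa(v_{lj})=\tfrac c2z^2\bigl(1+O(z)\bigr).$$
This gives the lower bound in (4). The upper bound follows from (6). Theorem 1 is proved. ∎

## IV. Applications of the Theorem

### A. The Width Needed for a Given Error

Lemmas 1 and 2 hold below the range of Theorem 1. For all $10\le n<k$ they give
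$$E(n)\le L^*(n,k)<E(n-1).$$
In this range, inverting the rational function $E$ determines the width needed for a prescribed error to within one neuron.

Theorem 1 also covers two common variants of the model. First, the optimal output weights are positive and can be absorbed into the incoming vectors. So the theorem solves the under-parameterized version of the objective in [3], where all output weights are fixed at 1. Second, by homogeneity, any spherically symmetric input with finite nonzero second moment gives the same loss up to a constant factor, and hence the same optimum.

### B. The Cost of Pruning and Averaging

We now compare the optimum with students that fix orthonormal directions $u_i$ and refit only the output layer. Put $\nu=\lambda^2+c$ and $y_i=\lambda^2\mathbf 1\cdot u_i+\sum_{j\le k}K(u_{ij})$. Then (1) becomes
$$L=\tfrac2\pi(T-k)^2+\nu k+\sum_i(\nu a_i^2-2a_iy_i).$$
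Its minimum over the output weights is
$$\nu k-\frac1\nu\sum_iy_i^2+\frac{\bigl(k-\sum_iy_i/\nu\bigr)^2}{\pi/2+n/\nu}. \tag{14}$$

A *pruned* student keeps $n$ teacher directions, each with $y_i=\nu$. A *copy-average* student keeps $n-1$ of them and adds the normalized sum of the other $b+1$, which has $y_i=\lambda^2\sqrt{b+1}+O(1)$. Substituting these values into (14) and dividing by (4) gives the following.

**Corollary 1.** *Fix $\lambda$, and let $k\to\infty$ with $n/k\to\gamma\in(0,1)$. With optimally refitted output weights,*
$$\frac{L_{\rm pruned}}{L^*}\to\frac\nu c,\qquad \frac{L_{\text{copy-average}}}{L^*}\to\frac{\nu-\gamma\lambda^4/\nu}{c}.$$

For ReLU, the first limit is about $3.75$ and the second exceeds $1.73$ for every $\gamma$. The optimal neurons are tilted by angles of only $O(n^{-1/2})$, yet these tilts remove almost three quarters of the error left by pruning and refitting.

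## V. An Example at Small Width

We have not optimized the constant 100. The following example shows that it is within a factor of four of the best possible.

**Proposition 1.** *Fix $\lambda\ge1$ and $n=26$. For all sufficiently large $k$, no student with a common output weight and directions of the form (2), with any real $\alpha,p,q$, is a global minimizer.*

*Proof.* Suppose that such minimizers exist along a sequence $k\to\infty$. Let $a$ be the common output weight, $\tau=na/k$, and $\rho\ge-1/(n-1)$ the common inner product.

The function $f^*/k$ is within $O(k^{-1/2})$ of the constant $\sqrt{2/\pi}$ in $L^2$. The squared distance from $f/k$ to this constant is
$$\frac2\pi(\tau-1)^2+\frac{\tau^2}n\Bigl[\lambda^2+c+(n-1)\bigl(\lambda^2\rho+K(\rho)\bigr)\Bigr].$$
The bracket is positive and strictly increasing in $\rho$, and $\rho=-1/(n-1)$ is attainable. Optimality therefore forces $\rho\to-1/(n-1)$, with $\tau$ tending to a positive limit.

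Hence $\sum_lv_l\to0$. Along a subsequence, and up to a common sign, the $v_l$ converge to the regular simplex
$$s_l=\sqrt{26/25}\,(e_l-\mathbf 1_A/26).$$
With $\mathbf 1'=e_1+\dots+e_{25}$, another regular simplex is
$$s'_l=\sqrt{26/25}\,(e_l-\mathbf 1'/25)+\mathbf 1'/125\quad(l\le25),\qquad s'_{26}=-\mathbf 1'/5 .$$
Evaluation gives $\kappa(s_{ll})<0.03953$ and $\sum_{j\ne l}\kappa(s_{lj})<3\cdot10^{-6}$, while $\kappa(s'_{ll})>0.04118$ for $l\le25$. Therefore
$$\sum_{l,j}\kappa(s_{lj})<1.028<1.029<\sum_{l,j}\kappa(s'_{lj}).$$

Apply to all student neurons an orthogonal map of $\mathbb R^A$ that carries the limiting simplex to the second one. Their mutual inner products are unchanged, and $\mathbf 1\cdot\sum_lv_l$ changes by $o(1)$. By (1), the loss decreases by at least $2a(0.001-o(1))>0$. This contradicts optimality. ∎

## VI. Conclusions

We determined the optimal under-parameterized student of the unit-orthonormal ReLU or leaky ReLU teacher for all $100\le n<k$. Every neuron is a tilted copy, and the omitted teacher neurons are accounted for by a rescaling and a shift shared by the whole network. No ratio $n/k$ makes an averaging neuron optimal at these widths.

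The theorem concerns global minimizers of networks without biases, and it does not say which minimum gradient flow finds. The exact minimizers for $2\le n<100$ remain open. Proposition 1 shows that some of them have a different structure.
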